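\documentclass[leqno, 11pt]{article}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\Ax}{\mathit{Ax}}
\newcommand{\TRUE}{\mathit{TRUE}}
\newcommand{\KNOW}{\mathit{KNOW}}
\newcommand{\BEL}{\mathit{BEL}}

\begin{document}

\title{A short completeness proof for a logic of\\ belief, knowledge and evidence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lewitzka and Pinto \cite{lewpin} introduced the logic $\mathit{S5BKE}$ of belief, knowledge and evidence and proved it complete, for arbitrary sets of premises, with respect to an algebraic and a frame-based semantics. We give a short, self-contained proof of soundness and completeness for both semantics. The calculus is read as a theory of classical propositional logic in which modalized formulas are atoms. Its axioms then yield one chain of inclusions between classical theories, and passing to the classical models of these theories turns the chain into a frame. The only tool used for completeness is Lindenbaum's lemma for classical propositional logic. We need no derived rule of necessitation, substitution principle, quotient algebra, Stone representation or generated submodel.
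\end{abstract}

\section{Introduction}

This note aims at a simple proof of the main result of Lewitzka and Pinto \cite{lewpin}. Their system $\mathit{S5BKE}$ has operators $K$ for knowledge and $B$ for belief, together with an $S5$-modality $\square$ for \textit{evidence}. It comes with two relations of logical consequence: $\Vdash$ is defined by Boolean algebras with operators, and $\Vdash_f$ is defined by frames in which each world carries a filter of known and a filter of believed propositions. The result to be proved is that, for every set of formulas $\varPhi$ and every formula $\varphi$,
\begin{equation}\label{main}
\varPhi\vdash\varphi\quad\Longleftrightarrow\quad\varPhi\Vdash\varphi\quad\Longleftrightarrow\quad\varPhi\Vdash_f\varphi.
\end{equation}
This comprises Theorems 3.4 and 3.8 and Corollary 3.14 of \cite{lewpin}, as well as soundness for frames, which is not stated there.

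Let us recall how completeness is obtained in \cite{lewpin}. Given a maximal consistent set, the authors identify $\varphi$ and $\psi$ whenever the set contains $\square(\varphi\leftrightarrow\psi)$. This relation is a congruence by their Substitution Principle, and the quotient is shown to be an algebraic model. A second construction, in the style of Stone's representation theorem, produces a frame from the ultrafilters of that algebra.

The only other route known to us is to adapt the canonical model method \cite{mak} for logics with a universal modality, as found in Goranko and Passy \cite{gorpas} and in \cite[Chapter 4 and Section 7.1]{brv}.\footnote{Bjorndahl and \"Ozg\"un \cite{bjoozg} rely on this method for related logics of evidence, knowledge and belief.} Since $\mathit{S5BKE}$ allows necessitation only for axioms, one first shows by induction on derivations that it is a normal modal logic. One then builds the canonical model, proves the existence and truth lemmas, checks that the relation for $\square$ is an equivalence relation containing the other two, and passes to a generated submodel in order to make it universal.

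How much of this modal machinery is needed? We shall see that classical propositional logic suffices. Regard the formulas $\square\varphi$, $K\varphi$, $B\varphi$ as atoms, and identify a classical valuation $w$ with the set of formulas it makes true. Let $w^\square$, $w^K$, $w^B$ be the sets of formulas that $w$ declares evident, known and believed. Suppose a valuation $t$ declares all axioms true and evident. We take as worlds \textit{all} classical valuations $w$ satisfying $t^\square$. At each of them the axioms say that
\begin{equation*}
\text{axioms}\ \subseteq\ t^\square\ =\ w^\square\ \subseteq\ w^K\ \subseteq\ w\cap w^B,
\end{equation*}
that $w^\square$, $w^K$, $w^B$ are closed under modus ponens, and that $\bot\notin w^B$. This chain does two jobs. It carries the tautologies into the three sets, which are therefore classical theories and are determined by their classical models: this is the truth lemma. And on passing to the sets of classical models, the inclusions are reversed and become the conditions defining a frame. The powerset of that frame is the required algebra. The same reading of the axioms, used backwards, proves soundness.

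The ingredients have known sources. Treating non-Boolean formulas as atoms, so that completeness reduces to the classical case, is the idea behind Artemov's basic models for justification logic \cite{art}. Worlds that extend a fixed set of proved formulas, each carrying a larger set closed under modus ponens, appear in an intuitionistic setting in Lewitzka's informal model of reasoning \cite[Section 2]{lewapal}. That the formulas necessary at a canonical world form a deductively closed set is folklore. The passage from accessible sets to principal filters can be found in \cite[Chapter 7]{che}, and algebras of sets with operators go back to \cite{jontar}. The model we arrive at is, in fact, the one that the canonical method yields at its last step. Our contribution is the shorter argument, which defines that model at once and verifies it from the chain above. Remark \ref{compare} says which steps are saved.

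\section{Language and calculus}

We use the system of \cite{lewpin} without change. Formulas are built from the variables in $V=\{x_0,x_1,\dots\}$ by means of $\neg$, $\rightarrow$, $\square$, $K$, $B$, and $Fm$ is the set of all formulas. We write $\bot$ for the contradiction $\neg(x_0\rightarrow x_0)$. The letter $O$ stands for one of the operators $\square$, $K$, $B$. Let $\Ax$ be the set of all instances of these schemes:

\begin{enumerate}
\item tautologies, i.e.\ substitution instances of classical propositional tautologies
\item $K\varphi\rightarrow\varphi$
\item $K\varphi \rightarrow B\varphi$
\item $\square\varphi\rightarrow\square\square\varphi$
\item $\neg\square\varphi\rightarrow\square\neg\square\varphi$
\item $\square\varphi\rightarrow K\varphi$
\item $K(\varphi\rightarrow\psi)\rightarrow (K\varphi\rightarrow K\psi)$
\item $B(\varphi\rightarrow\psi)\rightarrow (B\varphi\rightarrow B\psi)$
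\item $\square(\varphi\rightarrow\psi)\rightarrow (\square\varphi\rightarrow\square\psi)$
\item $\neg B\bot$
\end{enumerate}

Besides modus ponens (MP), the only rule is axiom necessitation, which supplies the formulas in $\square\Ax:=\{\square\varphi\mid\varphi\in\Ax\}$. So $\varPhi\vdash\varphi$ means that $\varphi$ belongs to the closure of $\varPhi\cup\Ax\cup\square\Ax$ under MP.

\begin{definition}\label{state}
A theory is a set of formulas that contains all tautologies and is closed under MP. A state is a set $w\subseteq Fm$ such that, for all formulas $\varphi,\psi$,
\begin{equation*}
\neg\varphi\in w\Leftrightarrow\varphi\notin w,\qquad
(\varphi\rightarrow\psi)\in w\Leftrightarrow(\varphi\notin w\text{ or }\psi\in w).
\end{equation*}
For $\varDelta\subseteq Fm$, we denote by $S(\varDelta)$ the set of all states containing $\varDelta$. A state is admissible if it contains $\Ax\cup\square\Ax$. For a state $w$, we put $w^O:=\{\varphi\mid O\varphi\in w\}$.
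\end{definition}

Theories and states are purely classical notions: a state is just a Boolean valuation. In particular, every state is a theory. We include the standard proof of the next lemma.

\begin{lemma}[Lindenbaum]\label{lind}
If $\varDelta$ is a theory, then $\varphi\in\varDelta$ iff $\varphi\in w$ for all $w\in S(\varDelta)$.
\end{lemma}

\begin{proof}
One direction is trivial. Let $\varphi\notin\varDelta$, and use Zorn's Lemma to choose a theory $w\supseteq\varDelta$ that is maximal among the theories omitting $\varphi$. If $\psi\notin w$, then $\{\chi\mid(\psi\rightarrow\chi)\in w\}$ is a theory containing $w\cup\{\psi\}$, so $(\psi\rightarrow\varphi)\in w$ by maximality. Hence $w$ cannot omit both $\psi$ and $\neg\psi$, since $(\psi\rightarrow\varphi)\rightarrow((\neg\psi\rightarrow\varphi)\rightarrow\varphi)$ is a tautology. Nor can it contain both, since $\neg\psi\rightarrow(\psi\rightarrow\varphi)$ is a tautology. The condition on implications now follows from MP and the tautologies $\neg\psi\rightarrow(\psi\rightarrow\chi)$ and $\chi\rightarrow(\psi\rightarrow\chi)$. Thus $w$ is a state.
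\end{proof}

The formulas derivable from $\varPhi$ form the least theory containing $\varPhi\cup\Ax\cup\square\Ax$. For this theory, Lemma \ref{lind} reads
\begin{equation}\label{der}
\varPhi\vdash\varphi\quad\Longleftrightarrow\quad\text{every admissible state containing $\varPhi$ contains $\varphi$.}
\end{equation}

\begin{lemma}\label{read}
A state $w$ contains all instances of (ii), (iii) and (vi)--(x) iff the sets $w^\square$, $w^K$, $w^B$ are closed under MP and
\begin{equation*}
w^\square\subseteq w^K\subseteq w\cap w^B,\qquad\bot\notin w^B.
\end{equation*}
\end{lemma}

\begin{proof}
By the definition of a state, (vii)--(ix) express closure of the three sets under MP, (vi) expresses $w^\square\subseteq w^K$, (ii) expresses $w^K\subseteq w$, (iii) expresses $w^K\subseteq w^B$, and (x) expresses $\bot\notin w^B$.
\end{proof}

\section{Semantics}

The two semantics are those of \cite{lewpin}. Recall that a subset $F$ of a Boolean algebra is a filter iff $1\in F$ and, for all $a,b$, we have $a\wedge b\in F\Leftrightarrow a,b\in F$. It is proper iff $0\notin F$. A filter containing $a$ and $a\rightarrow b:=\neg a\vee b$ contains $b$.

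\begin{definition}\label{model}
An (algebraic) model $\mathcal{M}$ consists of a Boolean algebra $M$, an ultrafilter $\TRUE$ of $M$, and unary operations $\square$, $K$, $B$ on $M$, subject to two requirements:
\begin{itemize}
\item $\square 1=1$, and $\square a=0$ for all $a\neq 1$.
\item For each ultrafilter $U$, both $\KNOW(U):=\{a\mid Ka\in U\}$ and $\BEL(U):=\{a\mid Ba\in U\}$ are proper filters, and $\KNOW(U)\subseteq U\cap\BEL(U)$.
\end{itemize}
An interpretation $(\mathcal{M},\gamma)$ is a model with a map $\gamma\colon V\rightarrow M$, extended to $Fm$ so as to commute with $\neg$, $\rightarrow$, $\square$, $K$, $B$. A formula $\varphi$ is true in it if $\gamma(\varphi)\in\TRUE$. We write $\varPhi\Vdash\varphi$ if $\varphi$ is true in every interpretation in which all members of $\varPhi$ are true.
\end{definition}

For soundness only, we use the ultrafilter theorem (see, e.g., \cite{chazak}) in the following form.

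\begin{fact}\label{ultra}
An element of a Boolean algebra that belongs to all ultrafilters is equal to $1$.
\end{fact}

\begin{theorem}[Soundness]\label{sound}
The formulas true in an interpretation form an admissible state. Consequently, $\varPhi\vdash\varphi$ implies $\varPhi\Vdash\varphi$.
\end{theorem}

\begin{proof}
Let $(\mathcal{M},\gamma)$ be an interpretation and $U$ an ultrafilter. Then $w:=\gamma^{-1}(U)$ is a state, and $w^\square$, $w^K$, $w^B$ are the preimages under $\gamma$ of the filters $\{1\}$, $\KNOW(U)$, $\BEL(U)$. So they are closed under MP. Moreover, $\{1\}\subseteq\KNOW(U)\subseteq U\cap\BEL(U)$ and $\gamma(\bot)=0\notin\BEL(U)$. By Lemma \ref{read}, $w$ contains the instances of (ii), (iii) and (vi)--(x). It also contains those of (iv) and (v), because $\square$ fixes $0$ and $1$, the only possible values of $\square\varphi$ and $\neg\square\varphi$. Thus $\Ax\subseteq w$.

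As $U$ was arbitrary, every axiom has value $1$ by Fact \ref{ultra}, and so has every member of $\square\Ax$. Hence the state $\gamma^{-1}(\TRUE)$ is admissible. The second claim follows by \eqref{der}.
\end{proof}

\begin{definition}\label{frame}
A frame $(W,P,E_K,E_B,w_T)$ consists of a set $W$, a world $w_T\in W$, a Boolean subalgebra $P$ of $Pow(W)$,\footnote{The complement of $A$ is $W\smallsetminus A$; it is misprinted as $P\smallsetminus A$ in \cite{lewpin}.} and filters $E_K(w)$, $E_B(w)$ of $P$ for each $w\in W$, subject to two requirements:
\begin{itemize}
\item For $A\in P$ and $O\in\{K,B\}$, the set $OA:=\{w\in W\mid A\in E_O(w)\}$ is in $P$.
\item For each $w\in W$, the filter $E_B(w)$ is proper, $E_K(w)\subseteq E_B(w)$, and $w\in A$ for all $A\in E_K(w)$.
\end{itemize}
A frame-based model is a frame with a map $g\colon V\rightarrow P$. Writing $\varphi^*:=\{w\in W\mid w\vDash\varphi\}$, satisfaction is given by $x^*=g(x)$, the classical clauses for $\neg$ and $\rightarrow$, and
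\begin{equation*}
w\vDash\square\varphi\Leftrightarrow\varphi^*=W,\qquad
w\vDash O\varphi\Leftrightarrow\varphi^*\in E_O(w)\quad\text{for }O\in\{K,B\}.
\end{equation*}
A formula $\varphi$ is true in the model if $w_T\vDash\varphi$. The relation $\Vdash_f$ is defined like $\Vdash$, with frame-based models in place of interpretations.
\end{definition}

The propositions of a frame already form an algebraic model:

\begin{lemma}\label{alg}
For each frame-based model there is an interpretation with the same true formulas.
\end{lemma}

\begin{proof}
Take the algebra $P$ with its operations $K$ and $B$, define $\square$ as Definition \ref{model} prescribes, and let $\TRUE:=\{A\in P\mid w_T\in A\}$. For $O\in\{K,B\}$ and $A,A'\in P$, Definition \ref{frame} gives
\begin{equation*}
OW=W,\quad O(A\cap A')=OA\cap OA',\quad KA\subseteq A\cap BA,\quad B\varnothing=\varnothing.
\end{equation*}
Let $U$ be an ultrafilter of $P$. By the first two conditions, $\KNOW(U)$ and $\BEL(U)$ are filters. By the third, $\KNOW(U)\subseteq U\cap\BEL(U)$, and by the fourth both filters are then proper. So we have a model. If $\gamma$ extends $g$, then $\gamma(\varphi)=\varphi^*$, since both sides obey the same recursion. Hence $\gamma(\varphi)\in\TRUE$ iff $w_T\vDash\varphi$.
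\end{proof}

We come to the central step.

\begin{theorem}\label{exist}
Every admissible state $t$ is the set of true formulas of some frame-based model. The model can be chosen with $P=Pow(W)$ and with all filters $E_K(w)$, $E_B(w)$ principal.
\end{theorem}

\begin{proof}
Put $W:=S(t^\square)$. We have $\Ax\subseteq t^\square$ by admissibility, and $t\in W$ by Lemma \ref{read}. Let $w\in W$. If $\square\varphi\in t$, then $\square\varphi\in t^\square\subseteq w$ by (iv). If $\square\varphi\notin t$, then $\neg\square\varphi\in t^\square\subseteq w$ by (v). So $w^\square=t^\square$. Since $\Ax\subseteq t^\square\subseteq w$, Lemma \ref{read} applies to $w$: each $w^O$ is closed under MP, and
\begin{equation}\label{chain}
\Ax\subseteq t^\square=w^\square\subseteq w^K\subseteq w\cap w^B,\qquad\bot\notin w^B.
\end{equation}
In particular, each $w^O$ contains the tautologies and is a theory. By Lemma \ref{lind},
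\begin{equation}\label{truth}
O\varphi\in w\quad\Longleftrightarrow\quad\varphi\in v\text{ for all }v\in S(w^O).
\end{equation}
Taking $O\varphi=B\bot$, we see that $S(w^B)$ is not empty. As $S$ reverses inclusions, \eqref{chain} becomes
\begin{equation}\label{dual}
\varnothing\neq S(w^B)\subseteq S(w^K)\subseteq S(w^\square)=W,\qquad w\in S(w^K).
\end{equation}
Now let $P:=Pow(W)$, $w_T:=t$, $g(x):=\{w\in W\mid x\in w\}$ and
\begin{equation*}
E_O(w):=\{A\subseteq W\mid S(w^O)\subseteq A\}\quad\text{for }O\in\{K,B\}.
\end{equation*}
The first requirement of Definition \ref{frame} is trivial, and the second is given by \eqref{dual}. For all three operators, the satisfaction clause now says that $w\vDash O\varphi$ iff $v\vDash\varphi$ for all $v\in S(w^O)$. By \eqref{truth} and the definition of a state, membership obeys the same recursion as satisfaction. So $w\vDash\varphi\Leftrightarrow\varphi\in w$ for all $w\in W$, by induction on $\varphi$. The case $w=t$ is the assertion.
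\end{proof}

\begin{theorem}[Completeness]\label{complete}
Let $\varPhi\cup\{\varphi\}\subseteq Fm$. If $\varPhi\Vdash\varphi$ or $\varPhi\Vdash_f\varphi$, then $\varPhi\vdash\varphi$.
\end{theorem}

\begin{proof}
If $\varPhi\nvdash\varphi$, then by \eqref{der} some admissible state contains $\varPhi$ and omits $\varphi$. It is the set of true formulas of a frame-based model by Theorem \ref{exist}, and hence of an interpretation by Lemma \ref{alg}.
\end{proof}

\begin{remark}[Comparison with the earlier arguments]\label{compare}
The proof in \cite{lewpin} constructs a quotient algebra and then represents it by its ultrafilters. Here there is a single construction. The operations act on all subsets of $W$, so no congruence or closure property has to be verified, and neither propositional identity nor the Substitution Principle occurs.

Three parts of the usual canonical model argument disappear as well. First, we never show that the calculus is closed under necessitation: the inclusion $\Ax\subseteq w^O$, read off from \eqref{chain}, is all we use. Second, there is no separate existence lemma, with its finite conjunctions and its derivations under an operator: \eqref{truth} is an instance of the classical Lemma \ref{lind}. The states it provides need not be chosen consistent with the modal calculus, because \eqref{dual} places them in $W$ anyway. Third, $\square$ is universal from the outset, so the identity $w^\square=t^\square$ replaces both the analysis of its canonical relation and the invariance of truth under generated submodels.
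\end{remark}

\begin{remark}[Principal filters and the collapsing problem]
The filters in Theorem \ref{exist} come from accessibility relations. Such relations are avoided in \cite[Remark 3.12]{lewpin} lest introspective knowledge collapse into evidence. They do not force a collapse, however. Take two worlds, $P=Pow(W)$, $E_K(w)=E_B(w)=\{A\mid w\in A\}$ and $g(x)=\{w_T\}$. Then $KA=A$ for all $A$, so positive and negative introspection hold everywhere, while $Kx$ is true and $\square x$ is false.
\end{remark}

Finally, we recover the transfer from algebras to frames \cite[Theorem 3.13]{lewpin} without a further construction.

\begin{corollary}
For a set $t\subseteq Fm$, it is equivalent to be an admissible state, to be the set of true formulas of a frame-based model, and to be the set of true formulas of an interpretation. In particular, \eqref{main} holds for all $\varPhi\cup\{\varphi\}\subseteq Fm$.
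\end{corollary}

\begin{proof}
Theorem \ref{exist}, Lemma \ref{alg} and Theorem \ref{sound} form a cycle of implications between the three properties. Then \eqref{main} follows from \eqref{der}.
\end{proof}

\end{document}
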